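# The exact range of adaptation for wavelet deconvolution from mixtures under positive dependence

Claude

*Autonomous unpublished manuscript*

**Abstract** A component of a finite mixture with known nondegenerate weights is to be estimated from positively dependent observations $Y=X+\epsilon$. The error law is known and ordinary smooth, with a regular Fourier transform. We ask when one estimator can be minimax, for the mean integrated squared error on an interval, over several Besov balls $B^s_{p,r}$ with $p\ge2$ and $s>1/p$. For associated observations with a known covariance bound, we determine all the combinations of rates that can be attained. Under a bound on the sum of the covariances, the answer is exact up to constants, apart from a logarithm at one critical smoothness, and adaptation is possible only within an explicit bounded window. Under the bound $Bu^{-\gamma}$ at lag $u$, the answer is exact up to logarithms. In that sense, for direct observations, every bounded range of smoothness allows adaptation if and only if $\gamma\ge3$. The optimal wavelet estimator deletes the *largest* empirical coefficients. If association is weakened to pairwise positive quadrant dependence, the window under the summed bound closes.

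**Keywords** Adaptation · Association · Quadrant dependence · Density deconvolution · Mixture · Wavelets.

**Mathematics Subject Classification** 62G07, 62G20, 60E15.

## 1 Motivations

We observe
$$Y_v=X_v+\epsilon_v,\qquad v\in\{1,\dots,n\}.\tag{1}$$
For each $v$, the error $\epsilon_v$ has a known law $g$ and is independent of $X_v$. The density of $X_v$ is $\sum_{d=1}^m w_d(v)f_d$, where $w(v)=(w_d(v))_d$ is a known probability vector and $f_1,\dots,f_m$ are unknown densities. The $Y_v$ are positively dependent, and the target is one component $f_q$. Ordinary density estimation is the case $m=1$, $\epsilon_v=0$.

For independent data, wavelet thresholding adapts to unknown smoothness at the cost of at most a logarithm (Donoho et al. 1996; Pensky and Vidakovic 1999; Fan and Koo 2002). Adaptive methods also exist under mixing or coupling conditions (Comte et al. 2008; Asin and Johannes 2017) and under weak dependence with exponential-type decay (Gannaz and Wintenberger 2010). For positively dependent data the natural assumptions concern covariances alone. Under such assumptions, Roussas (1991), Masry (2003) and Thuy and Phuong (2023) study estimators with deterministic tuning.

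Chesneau (2010) treats (1) under pairwise positive quadrant dependence (PPQD), with covariances whose sum over the first $n$ lags is $O(n^\theta)$. For nondegenerate weights and errors of smoothness $\delta$, he obtains the rate $n^{-2s(1-\theta)/(2s+2\delta+4)}$ with a linear estimator that needs the smoothness $s$ of $f_q$. He leaves open whether an adaptive estimator exists, and suggests hard thresholding.

We answer this question, both under PPQD and under association. Write $\eta=n^{\theta-1}$. For associated data, the best attainable risks over the balls $B^s_{p,r}(M)$, with $p\ge2$ and $s>1/p$, form the one-parameter family
$$\eta^{2s/(2s+2\delta+3)}+\rho+(\eta/\rho)^{\alpha(s,p)},\qquad \rho\in[\eta,1],$$
where
$$\alpha(s,p)=\min\Big\{\frac{s}{\delta+1},\ \frac{2s+1-2/p}{2\delta+3}\Big\}.\tag{2}$$
For each $\rho$, one estimator attains these risks on all the balls at once, with an extra logarithm when the two terms in (2) coincide. Conversely, every estimator has risks at least of this order for some $\rho$. For example, with direct observations one can adapt to the Hölder exponents in $[1/2,\bar s]$ if and only if $\bar s\le3/2$.

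We obtain the corresponding description, up to logarithms, for every polynomial decay of the covariances. Under Chesneau's covariance bound we also show that PPQD alone allows no adaptation, and that a window reopens if the errors are i.i.d., independent of the signal, and $\delta>1$.

The obstruction is the following. With a small probability, an associated sample can behave exactly like an independent sample from a stochastically larger density. The cost in covariance is that probability times the squared transport distance between the two densities. Perturbations carried by few wavelet coefficients are the cheapest to imitate, so our estimator discards the largest coefficients at each level.

The resulting trade-off is in the spirit of Lepski (1990) and Brown and Low (1996), whose price is logarithmic and concerns pointwise risk. Bounded windows are familiar for confidence balls (Cai and Low 2006). Here they occur for estimation itself.

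Section 2 lists the assumptions and Section 3 fixes the wavelet notation. The estimator is defined in Section 4, the results are stated in Section 5, and the proofs are given in Section 6.

## 2 Assumptions and notations

We write $\|\cdot\|$ for the norm of $\mathbb L^2([0,1])$, and $\mathbb C$ and $\mathbb V$ for covariance and variance. The risk of $\widehat f$ is $\mathbb E\|\widehat f-f_q\|^2$. Throughout, $n$ is large enough.

**Assumption on $f_1,\dots,f_m$.** These are densities on $\mathbb R$ with $f_d\le C_0$ and $\int x^2f_d(x)dx\le C_0$, for a known $C_0\ge2$. Only $f_q$ will be assumed smooth.

**Assumptions on $Y_1,\dots,Y_n$.** The observations are *PPQD* if, for $v\ne\ell$,
$$H_{v,\ell}(y,y')=\mathbb P(Y_v>y,Y_\ell>y')-\mathbb P(Y_v>y)\mathbb P(Y_\ell>y')\ge0$$
for all $y,y'$ (Lehmann 1966). They are *associated* if any two square integrable, coordinatewise nondecreasing functions of $(Y_1,\dots,Y_n)$ have nonnegative covariance. Association implies PPQD, and nondecreasing functions of independent variables are associated (Esary et al. 1967).

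We assume that $\mathbb C(Y_v,Y_\ell)\le b_{|v-\ell|}$ for $v\ne\ell$, where one of the following holds with known parameters and $B>0$:

- **(S)** $\sum_{u=1}^{n-1}b_u\le Bn^\theta$, with $\theta\in[0,1)$;
- **(P)** $b_u=Bu^{-\gamma}$, with $\gamma\ge1$.

Condition (S) is that of Chesneau (2010). As in that paper, nothing more is assumed about the joint law of the errors, except in Theorem 4. Put $\kappa=\max(1,3/\gamma)$ and define:

| | $\eta$ | $r_n(s)$ | $V_j$ |
|---|---|---|---|
| (S) | $n^{\theta-1}$ | $\eta^{2s/(2s+2\delta+3)}$ | $\eta\,2^{j(2\delta+3)}$ |
| (P) | $n^{-\gamma}$ | $n^{-2s/(2s+2\delta+\kappa)}$ | $2^{j(2\delta+\kappa)}(\log n)^2/n$ |

**Assumption on $g$.** Let $\mathcal F(g)(x)=\int e^{-ixy}g(dy)$. We assume that $Q=1/\mathcal F(g)$ is infinitely differentiable and that, for some $\delta\ge0$ and $c_*>0$,
$$|Q(x)|\ge c_*(1+|x|)^\delta,\qquad |Q^{(l)}(x)|\le C_l'(1+|x|)^{\delta-l}\quad(l\ge0).\tag{3}$$
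This covers direct observations ($Q=1$, $\delta=0$), Laplace errors, gamma errors of any shape, and their convolutions.

**Assumption on the weights.** We use a collection $\mathcal I$ of $K$ blocks of indices. Under (S), $K=1$ and the block is $\{1,\dots,n\}$. Under (P), there are $K=\lceil\gamma\log_2n\rceil$ intervals of length $\lfloor n/(2K)\rfloor$, separated by gaps of the same length.

We assume that the matrices $\Gamma_I=|I|^{-1}\sum_{v\in I}w(v)w(v)^\top$, $I\in\mathcal I$, have eigenvalues at least $c_w>0$. This is automatic if $m=1$. Following Maiboroda (1996), for $v\in I$ let $a(v)$ be the $q$-th coordinate of $\Gamma_I^{-1}w(v)$. Then
$$\frac1{|I|}\sum_{v\in I}a(v)w_d(v)=\mathbf 1_{\{d=q\}},\qquad |a(v)|\le1/c_w.\tag{4}$$

## 3 Wavelets and Besov balls

**Wavelet basis.** Let $\phi,\psi$ be Daubechies wavelets of class $\mathcal C^\upsilon$, where the integer $\upsilon>\delta+2$ may be as large as desired. In particular $\psi$ has three vanishing moments. Set $\psi_{j,k}=2^{j/2}\psi(2^j\cdot-k)$ for $j\ge0$, and $\psi_{-1,k}=\phi(\cdot-k)$.

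Let $\Lambda_j$ be the set of $k$ for which the support of $\psi_{j,k}$ meets $[0,1]$, so that $|\Lambda_j|\asymp2^j$. We write $\beta_{j,k}=\int f_q\psi_{j,k}$ and $\beta_j=(\beta_{j,k})_{k\in\Lambda_j}$.

**Besov balls.** Let $\|f\|_{s,p,r}$ be the $\ell^r$ norm of the sequence
$$2^{j(s+1/2-1/p)}\Big\|\Big(\int f\psi_{j,k}\Big)_{k\in\mathbb Z}\Big\|_p,\qquad j\ge-1.$$
For $0<s<\upsilon$ it is equivalent to the usual Besov norm (Meyer 1992). By a *ball* we always mean $B^s_{p,r}(M)=\{f:\|f\|_{s,p,r}\le M\}$ with
$$2\le p\le\infty,\qquad 1/p<s<\upsilon,\qquad 1\le r\le\infty,\qquad M>\|f^0\|_{s,p,r},$$
where $f^0(x)=(2/\pi)(1+x^2)^{-2}$ is a reference density. The ball is *critical* if $s=(\delta+1)(1-2/p)$.

For a ball $\mathcal B$, let $\mathcal R_{\rm A}(\widehat f,\mathcal B)$ be the supremum of the risk over all associated models that satisfy Section 2 and have $f_q\in\mathcal B$. Let $\mathcal R_{\rm Q}(\widehat f,\mathcal B)$ be the same supremum over PPQD models.

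## 4 Trimmed estimator

On each block we form the usual empirical coefficients
$$\widehat\beta^I_{j,k}=\frac1{|I|}\sum_{v\in I}a(v)h_{j,k}(Y_v),\qquad h_{j,k}(y)=\frac1{2\pi}\int\overline{\mathcal F(\psi_{j,k})}(x)\,Q(x)e^{-ixy}dx.$$
For a vector $x$ and a real $t\ge0$, let $T_tx$ be $x$ with its $\lfloor t\rfloor$ entries of largest modulus replaced by zero, and put $\sigma_t(x)=\|T_tx\|_2$. Ties are always broken by a fixed rule.

Fix $\rho\in[\eta,1]$ and set
$$t_j=\frac\eta\rho\,2^{j(2\delta+3)},\qquad \lambda_j=A\sqrt{V_j}.$$
The constant $A$ is large and depends only on the wavelets and the constants of Section 2.

At level $j$, choose the block $I$ that minimizes $\sigma_{2t_j}(\widehat\beta^I_j)$. If this minimum exceeds $2\lambda_j$, put $\widetilde\beta_j=T_{2t_j}\widehat\beta_j^I$. Otherwise put $\widetilde\beta_j=0$. The estimator is
$$\widehat f_\rho=\sum_{j\ge-1}\sum_{k\in\Lambda_j}\widetilde\beta_{j,k}\psi_{j,k}.\tag{5}$$
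It does not depend on $s,p,r$ or $M$. Only the levels with $2t_j<|\Lambda_j|$ contribute. We call them *active*, and there are $O(\log n)$ of them.

Keeping or killing a whole level is the global thresholding of Kerkyacharian et al. (1996), and the choice among blocks is a relative of the median of means. The trimming is what makes the rule work under association.

## 5 Upper and lower bounds

With $\alpha$ as in (2), define
$$\Pi_n(s,p,\rho)=r_n(s)+\rho+(\eta/\rho)^{\alpha(s,p)}.$$
The constants $c,C>0$ below, and the sample size from which the bounds hold, may depend on the ball. They do not depend on $n$, $\rho$ or the estimator.

**Theorem 1** *Work under the assumptions of Section 2. Let $\rho\in[\eta,1]$ and let $\mathcal B=B^s_{p,r}(M)$ be any ball.*

1. *Under (S), $\mathcal R_{\rm A}(\widehat f_\rho,\mathcal B)\le C\,\Pi_n(s,p,\rho)$. If $\mathcal B$ is critical, the last term of $\Pi_n$ is to be multiplied by $\log n$.*
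2. *Under (P), $\mathcal R_{\rm A}(\widehat f_\rho,\mathcal B)\le C(\log n)^{\gamma+4}\,\Pi_n(s,p,\rho)$.*

**Theorem 2** *Work under the assumptions of Section 2, with (S) or (P). For every estimator $\widetilde f$ there is a single $\rho\in[\eta,1]$ such that, for every ball $\mathcal B=B^s_{p,r}(M)$,*
$$\mathcal R_{\rm A}(\widetilde f,\mathcal B)\ge c\,\Pi_n(s,p,\rho).$$

Thus every estimator is matched on all balls simultaneously by one of the estimators (5), up to the factors in Theorem 1. The choice $\rho=r_n(s)$ shows that $r_n(s)$ is the minimax rate on a single ball, up to logarithms under (P).

Call a family of balls *adaptable* if one sequence of estimators has maximal risk $O(r_n(s))$ on each of them. Let $\bar s$ be the supremum of $s$ over the family.

**Corollary 1** *Assume association and (S). If a family is adaptable, then each of its balls satisfies*
$$\bar s\le s+\frac{2s+2\delta+3}4\,\min\Big\{\frac1{\delta+1},\ \frac{1-2/p}s\Big\}.\tag{6}$$
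*Conversely, the family is adaptable if (6) holds for each of its balls, strictly for the critical ones.*

The window does not depend on $\theta$. It has positive width exactly when $p>2$.

**Corollary 2** *Assume association and (P), and put $e(s)=2s/(2s+2\delta+\kappa)$. A family is adaptable up to a power of $\log n$ if and only if each of its balls satisfies*
$$e(\bar s)+e(s)/\alpha(s,p)\le\gamma.\tag{7}$$
*For $\delta=0$, this holds for all families with bounded smoothness if and only if $\gamma\ge3$.*

The next theorem answers the question of Chesneau (2010). Call an estimator *term-by-term* if its coefficient on each $\psi_{j,k}$ is a nonrandom function of the corresponding $\widehat\beta_{j,k}$ alone. Hard and soft thresholding with deterministic thresholds are examples.

**Theorem 3** *Work under the assumptions of Section 2, with (S).*

1. *For every $\rho\in[\eta,1]$, one linear wavelet estimator satisfies $\mathcal R_{\rm Q}\le C\,\Pi_n(s,2,\rho)$ on every ball $B^s_{p,r}(M)$. Conversely, for every estimator there is $\rho\in[\eta,1]$ such that $\mathcal R_{\rm Q}\ge c\,\Pi_n(s,2,\rho)$ on every ball.*
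2. *If $Q$ is a polynomial, then for every term-by-term estimator the same lower bound holds for $\mathcal R_{\rm A}$.*

For $p=2$, condition (6) reads $\bar s\le s$. So under PPQD and (S), no estimator is minimax for two different values of $s$. With direct observations or Laplace errors, hard thresholding fails in the same way even under association.

**Theorem 4** *Suppose that the errors are i.i.d. and independent of $(X_1,\dots,X_n)$, and impose the dependence assumptions on the $X_v$. Let $\Pi^0_n$ be $\Pi_n$ computed with $\delta=0$. Then Theorems 1 and 2 and part 1 of Theorem 3 hold with $\Pi_n$ replaced by*
$$\Pi^0_n+n^{-2s/(2s+2\delta+1)}.$$
*The upper bounds now hold up to a power of $\log n$, and are attained by (5) with modified $t_j$ and $\lambda_j$.*

For example, take PPQD signals, (S) with $\theta=0$, and $\delta\ge1$. The rates of the independent case can then be attained on all of $[s_1,s_2]$, up to logarithms, if and only if
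$$3(2s_2+2\delta+1)\le(2\delta+1)(2s_1+2\delta+1).$$
For Laplace errors this is $s_2\le5(s_1+1)/3$.

**Remarks.** The lower bounds use strictly stationary sequences. Under (S), their covariances are at most $Bu^{\theta-1}$ at every lag $u$. Hence the results stated for (S) also hold for $b_u=Bu^{-\gamma}$ with $0<\gamma<1$, on taking $\theta=1-\gamma$.

When $Q$ is a polynomial, the lower bounds hold within densities supported in $[0,1]$, with a different $f^0$. They therefore cover the compactly supported setting of Chesneau (2010).

We do not know whether the logarithmic factors are needed.

## 6 Proofs

The constants $c$ and $C$ may change from line to line. Put
$$\xi^I_j=\widehat\beta^I_j-\beta_j,\qquad S_j=\min_{I\in\mathcal I}\sigma_{2t_j}(\xi_j^I).$$
The number $\sigma_t(x)$ is the least $\ell^2$ norm obtainable by deleting at most $t$ entries of $x$. It is therefore monotone in the $|x_k|$, and
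$$\sigma_{t+t'}(x+x')\le\sigma_t(x)+\sigma_{t'}(x').\tag{8}$$

**Lemma 1** *We have $\mathbb Eh_{j,k}(x+\epsilon_1)=\psi_{j,k}(x)$ and $\mathbb E\xi_j^I=0$. For $l\in\{0,1\}$,*
$$|h_{j,k}^{(l)}(y)|\le C2^{j(\delta+l+1/2)}(1+|2^jy-k|)^{-3}.$$

**Proof of Lemma 1.** The first identity is Fourier inversion, and the second follows from (4). For $j\ge0$,
$$h^{(l)}_{j,k}(y)=\frac{2^{j(l+1/2)}}{2\pi}\int(-iu)^l\,\overline{\mathcal F(\psi)}(u)\,Q(2^ju)\,e^{-iu(2^jy-k)}du.$$
By (3), the derivative of order $\nu\le3$ of $u\mapsto Q(2^ju)$ is $O(2^{j\delta}(2^{-j}+|u|)^{\delta-\nu})$. The derivative of order $3-\nu$ of $u^l\mathcal F(\psi)(u)$ is $O(|u|^\nu)$ near zero, by the vanishing moments, and $O(|u|^{1-\upsilon})$ at infinity.

So the factor multiplying the exponential, and its third derivative, have $\mathbb L^1$ norms $O(2^{j\delta})$. Three integrations by parts give the bound. The level $j=-1$ contains finitely many functions, and the same argument applies to them without moment conditions. □

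**Lemma 2** *Under PPQD, $\mathbb E\|\xi_j^I\|_2^2\le C_1V_j$ for a constant $C_1$.*

**Proof of Lemma 2.** Let $b=\mathbb C(Y_v,Y_\ell)$ and
$$G_{v,\ell}=\sum_k|\mathbb C(h_{j,k}(Y_v),h_{j,k}(Y_\ell))|.$$
Hoeffding's identity states that, for $F,\widetilde F$ with bounded continuous derivatives,
$$\mathbb C(F(Y_v),\widetilde F(Y_\ell))=\iint F'(y)\widetilde F'(y')H_{v,\ell}(y,y')\,dy\,dy'.$$
We have $H_{v,\ell}\ge0$, also for $v=\ell$, and $\iint H_{v,\ell}=b$. Lemma 1 gives
$$G_{v,\ell}\le C2^{j(2\delta+3)}b.\tag{9}$$
Summing over $v,\ell$ and using (4) proves the lemma under (S).

Under (P) we also need a cube-root bound, of the kind used by Bagai and Prakasa Rao (1991). Let
$$\chi(x)=(1+x^2)^{-1}=\tfrac12\int e^{-|t|+itx}dt.$$
For $w\ge2^{-j}$, Lemma 1 yields
$$\sum_k|h_{j,k}(y)h_{j,k}(y')|\le C2^{j(2\delta+1)}\chi((y-y')/w).$$
If $Y_v$ and $Y_\ell$ were independent, the expectation of $\chi((Y_v-Y_\ell)/w)$ would be at most $\pi C_0w$. By Hoeffding's identity applied to exponentials, their dependence changes it by at most $2b/w^2$. Hence $G_{v,\ell}\le C2^{j(2\delta+1)}(w+b/w^2)$.

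Take $w=b^{1/3}$ if this is at least $2^{-j}$, and use (9) otherwise. We get
$$G_{v,\ell}\le C2^{j(2\delta+1)}\min(2^{2j}b,\ b^{1/3}).$$
For $u\ge1$ we have $\min(2^{2j}u^{-\gamma},u^{-\gamma/3})\le2^{j(\kappa-1)}/u$. This is clear for $\gamma\ge3$. For $\gamma<3$, take the geometric mean with weight $(3-\gamma)/(2\gamma)$ on the first term. Summation gives
$$\mathbb E\|\xi_j^I\|_2^2\le C2^{j(2\delta+\kappa)}(\log n)/|I|\le CV_j.\qquad\square$$

The next lemma is the only place where the upper bounds use association. It is the domination argument of Newman (1980); see also Bulinski and Shashkin (2007).

**Lemma 3** *Let $Y=(Y_1,\dots,Y_n)$ be associated. Suppose that $|F(y)-F(y')|\le\sum_vc_v|y_v-y'_v|$, and that $\widetilde F$ satisfies the same with constants $\widetilde c_v$. Then*
$$\mathbb C(F(Y),\widetilde F(Y))\le\sum_{v,\ell}c_v\widetilde c_\ell\,\mathbb C(Y_v,Y_\ell).$$

**Proof of Lemma 3.** Let $L=\sum c_vY_v$ and $\widetilde L=\sum\widetilde c_vY_v$. The functions $L\pm F$ and $\widetilde L\pm\widetilde F$ are nondecreasing. Add the inequalities $\mathbb C(L+F,\widetilde L-\widetilde F)\ge0$ and $\mathbb C(L-F,\widetilde L+\widetilde F)\ge0$. □

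Regard $\xi_j^I$ as a function on $\mathbb R^I$, equipped with the distance
$$d_I(y,y')=|I|^{-1}\sum_{v\in I}|y_v-y_v'|.$$
The following deterministic lemma shows that trimming controls the effect of moving the sample, at all levels at once.

**Lemma 4** *For all $y,y'\in\mathbb R^I$,*
$$\sum_{j\ge-1}\sigma_{t_j}\big(\xi^I_j(y)-\xi^I_j(y')\big)^2\le C\,\frac\rho\eta\,d_I(y,y')^2.$$

**Proof of Lemma 4.** Let $\mu$ be the average over $v\in I$ of Lebesgue measure restricted to the segment joining $y_v$ and $y'_v$. Its mass is $d=d_I(y,y')$. For $k\in\mathbb Z$, put
$$\mu_{j,k}=\mu\big([k2^{-j},(k+1)2^{-j})\big),\qquad z_{j,k}=\sum_{l\in\mathbb Z}(1+|l|)^{-3}\mu_{j,k+l}.$$
Then $\|z_j\|_1\le Cd$. By Lemma 1,
$$|\xi^I_{j,k}(y)-\xi^I_{j,k}(y')|\le C\int|h'_{j,k}|\,d\mu\le C2^{j(\delta+3/2)}z_{j,k}.$$
For a nonnegative summable sequence $x$, let $x^*(t)$ be its $(\lfloor t\rfloor+1)$-th largest entry. Then $\sigma_t(x)^2\le x^*(t)\|x\|_1$. Since $2^{j(2\delta+3)}=t_j\rho/\eta$, it suffices to prove
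$$\sum_jt_jz_j^*(t_j)\le Cd.\tag{10}$$

Let
$$E_j(t)=\int_0^t\mu_j^*(u)du=\max\Big\{\sum_kc_k\mu_{j,k}:\ 0\le c_k\le1,\ \sum_kc_k\le t\Big\}\le d.$$
Each dyadic interval has two children, so $E_j(t)\le E_{j+1}(2t)$. For any positive sequence with $u_{j+1}\ge4u_j$, it follows that
$$\tfrac12u_j\mu_j^*(u_j)\le E_j(u_j)-E_j(u_j/2)\le E_{j+1}(u_{j+1}/2)-E_j(u_j/2).$$
The right-hand side telescopes, and therefore
$$\sum_ju_j\mu_j^*(u_j)\le2d.\tag{11}$$

Let $p_l$ be proportional to $(1+|l|)^{-3/2}$, with $\sum_lp_l=1$. For each $l$, at most $p_lt_j$ indices $k$ satisfy $\mu_{j,k+l}>\mu_j^*(p_lt_j)$. The union of these sets has at most $t_j$ elements, so
$$z_j^*(t_j)\le\sum_l(1+|l|)^{-3}\mu_j^*(p_lt_j).$$
Since $t_{j+1}\ge8t_j$, we may apply (11) with $u_j=p_lt_j$. The sum in (10) is then at most $2d\sum_l(1+|l|)^{-3}/p_l\le Cd$. □

**Proposition 1** *Assume association and let $A$ be large enough. Then $\sum_j\mathbb E(S_j-\lambda_j)_+^2$ is at most $C\rho$ under (S), and at most $C\rho(\log n)^{\gamma+4}$ under (P).*

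**Proof of Proposition 1.** Let $D^I_j$ be the $d_I$-distance from the sample to the set $\{y:\|\xi_j^I(y)\|_2\le\lambda_j/2\}$. If $A^2\ge8C_1$, Lemma 2 gives $\mathbb P(D_j^I>0)\le1/2$. By (8) and Lemma 4,
$$\sigma_{t_j}(\xi_j^I)\le\lambda_j/2+C\sqrt{\rho/\eta}\,D^I_j.\tag{12}$$

*Case (S).* We omit $I$. We pass from a variance bound to concentration around a set, as in Gromov and Milman (1983). Let $D$ be the distance from the sample to any set of probability at least $1/2$. The Cauchy–Schwarz inequality gives $(\mathbb ED)^2\le\mathbb ED^2/2$. By Lemma 3,
$$\mathbb ED^2\le2\mathbb V(D)\le2\mathbb V\Big(\frac1n\sum_vY_v\Big)\le C\eta.\tag{13}$$
Here $V_j=\rho t_j$, so (12) and (13) imply
$$\mathbb P(\sigma_{t_j}(\xi_j)>\lambda_j)\le C/(A^2t_j).$$
The $t_j$ grow geometrically. For $A$ large, the set
$$\mathcal E=\{y:\ \sigma_{t_j}(\xi_j(y))\le\lambda_j\text{ for all }j\text{ with }t_j\ge1\}$$
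therefore has probability at least $1/2$.

For $y\in\mathcal E$ and $t_j\ge1$, (8) gives $S_j\le\lambda_j+\sigma_{t_j}(\xi_j(Y)-\xi_j(y))$. Apply Lemma 4 and take the infimum over $y\in\mathcal E$:
$$\sum_{j:\,t_j\ge1}(S_j-\lambda_j)_+^2\le C\frac\rho\eta\,d(Y,\mathcal E)^2.$$
By a second use of (13), the expectation is at most $C\rho$. The other levels contribute at most $\sum_{t_j<1}C_1\rho t_j\le C\rho$.

*Case (P).* We have $S_j=0$ unless $j$ is active. At an active level, $2^{j(2\delta+2)}\le C\rho/\eta$, and Lemma 1 gives $\|\xi_j^I\|_2\le C2^{j(\delta+1/2)}\le C\sqrt{\rho/\eta}$. Together with (12), this gives
$$(S_j-\lambda_j)_+\le C\sqrt{\rho/\eta}\,\overline D_j,\qquad\overline D_j=\min\big(1,\min_ID_j^I\big).$$
For $x>0$, let $F_I=\min(1,D^I_j/x)$. Then $\mathbb EF_I\le1/2$, and $F_I$ is $(x|I|)^{-1}$-Lipschitz in each coordinate of $I$. Observations in different blocks have covariance at most $CK^\gamma\eta$. Removing one factor at a time by Lemma 3, we obtain
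$$\mathbb P(\overline D_j>x)\le\mathbb E\prod_IF_I\le2^{-K}+CK^{\gamma+2}\eta/x^2.$$
Since $2^{-K}\le\eta$,
$$\mathbb E\overline D_j^{\,2}\le\eta+\int_{\sqrt\eta}^12x\,\mathbb P(\overline D_j>x)dx\le C\eta(\log n)^{\gamma+3}.$$
It remains to sum over the $O(\log n)$ active levels. □

**Proposition 2** *Let $t_j\in[0,\infty]$ and $\lambda_j>0$ be any numbers such that $\mathbb E\|\xi_j^I\|_2^2\le\lambda_j^2$ for all $j,I$. The risk of (5) is at most*
$$C\sum_j\Big(K\min(\lambda_j^2,\|\beta_j\|_2^2)+\|\beta_j-T_{2t_j}\beta_j\|_2^2+\mathbb E(S_j-\lambda_j)_+^2\Big).$$

**Proof of Proposition 2.** The loss is at most $\sum_j\|\widetilde\beta_j-\beta_j\|_2^2$.

Suppose that $\|\beta_j\|_2>\lambda_j/2$. The trimming deletes at most $2t_j$ coordinates, and the thresholding changes the vector by at most $2\lambda_j$. Hence
$$\|\widetilde\beta_j-\beta_j\|_2\le\|\beta_j-T_{2t_j}\beta_j\|_2+\max_I\|\xi_j^I\|_2+2\lambda_j,$$
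and $\mathbb E\max_I\|\xi_j^I\|_2^2\le K\lambda_j^2$.

Suppose that $\|\beta_j\|_2\le\lambda_j/2$. By (8), $\min_I\sigma_{2t_j}(\widehat\beta_j^I)\le S_j+\lambda_j/2$. The level is therefore kept only if $S_j>3\lambda_j/2$, in which case $S_j+\lambda_j/2\le4(S_j-\lambda_j)$. Thus
$$\|\widetilde\beta_j-\beta_j\|_2\le\|\beta_j\|_2+4(S_j-\lambda_j)_+.\qquad\square$$

**Proof of Theorem 1.** We bound the three sums in Proposition 2. The third is bounded by Proposition 1.

Since $p\ge2$, we have $\|\beta_j\|_2\le C2^{-js}$. Split the first sum at the level where $V_j$ crosses $2^{-2js}$. It is at most $Cr_n(s)$ under (S), and at most $C(\log n)^3r_n(s)$ under (P).

Let $j_1$ be the first level with $2t_j\ge1$, and $j_2$ the first level with $t_j\ge2^j$. Then
$$2^{-j_1}\asymp(\eta/\rho)^{1/(2\delta+3)},\qquad2^{-j_2}\asymp(\eta/\rho)^{1/(2\delta+2)}.$$
The terms of the second sum vanish for $j<j_1$. By Hölder's inequality,
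$$\|\beta_j-T_{2t_j}\beta_j\|_2^2\le C\min(t_j,2^j)^{1-2/p}\,2^{-j(2s+1-2/p)}.$$
The levels $j\ge j_2$ contribute at most $C2^{-2j_2s}$. Between $j_1$ and $j_2$, the bound is geometric with ratio $2^{(2\delta+2)(1-2/p)-2s}$. Its end values are of orders
$$(\eta/\rho)^{(2s+1-2/p)/(2\delta+3)}\quad\text{and}\quad(\eta/\rho)^{s/(\delta+1)}.$$
So the second sum is at most $C(\eta/\rho)^{\alpha(s,p)}$, unless the ratio is one. That is the critical case, where we lose the number of levels, which is $O(\log n)$. □

We turn to the lower bounds. Fix a ball $\mathcal B$ and a nonzero smooth function $\Phi\ge0$ with compact support in $(0,1)$. Let $J$ be a large power of two, and let $\mathcal K$ be the set of integers in $[J/4,3J/4)$. For $x\in\mathbb R^{\mathcal K}$, put
$$\Phi_k(y)=J^{-1}\Phi(Jy-k),\qquad U_x=\sum_{k\in\mathcal K}x_k\Phi_k.$$
Let $\mathcal D$ be the Fourier multiplier with symbol $Q$, and set
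$$f^x=f^0-\mathcal DU_x',\qquad h^x=g*f^x=g*f^0-U_x'.$$
The density $h^0=g*f^0$ is continuous and positive. So there is $c_0>0$ such that $h^x$ is a density, with $h^x\ge h^0/2$, whenever $\|x\|_\infty\le c_0$.

**Lemma 5** *There are $c_1\in(0,c_0]$ and $c_2>0$ such that the following holds for large $J$. If*
$$J^{s+\delta-1/p}\|x\|_p\le c_1,\tag{14}$$
*then $f^x$ is a density in $\mathcal B$ that satisfies Section 2. For all $x,x'$,*
$$\|f^x-f^{x'}\|^2\ge c_2J^{2\delta-1}\|x-x'\|_2^2.\tag{15}$$

**Proof of Lemma 5.** A symbol satisfying the upper bounds in (3) maps $B^{s+\delta}_{p,r}$ boundedly into $B^s_{p,r}$ (Bahouri et al. 2011, Proposition 2.78). The bumps have disjoint supports, so the derivative of order $l$ of $U_x'$ has $\mathbb L^p$ norm $O(J^{l-1/p}\|x\|_p)$. Interpolation gives
$$\|\mathcal DU_x'\|_{s,p,r}\le CJ^{s+\delta-1/p}\|x\|_p.$$
As $s>1/p$, the same bound holds for the supremum norm.

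By (3) and integration by parts, the kernel of $U\mapsto\mathcal DU'$ is a rapidly decreasing function away from the origin. Since $U_x$ is supported in $[1/4,3/4]$,
$$|\mathcal DU'_x(y)|\le CJ^{-2}\|x\|_1f^0(y),\qquad y\notin[0,1].\tag{16}$$
For small $c_1$, (14) therefore gives $f^x\in\mathcal B$ and $|f^x-f^0|\le f^0/2$. Also $\int\mathcal DU_x'=0$. This proves the first claim.

In $\mathbb L^2(\mathbb R)$, the squared norms of $U_x'$ and $U_x$ are constant multiples of $J^{-1}\|x\|_2^2$ and $J^{-3}\|x\|_2^2$. So at least half of the energy of $U_x'$ lies at frequencies of modulus greater than $cJ$. By (3),
$$\int_{\mathbb R}|\mathcal DU_x'|^2\ge cJ^{2\delta-1}\|x\|_2^2.$$
By (16), the part of this integral outside $[0,1]$ is at most $CJ^{-3}\|x\|_2^2$. Linearity gives (15). □

If $Q$ is a polynomial, then $\mathcal D$ is a differential operator, and $0$ lies in the support of $g$ because $\mathcal Dg$ is the Dirac mass. We may then take for $f^0$ any smooth density supported in $[0,1]$, positive inside and at most $4/3$. Indeed $h^0$ is then positive on $[1/4,3/4]$, and every $f^x$ is supported in $[0,1]$. This justifies the remark on compact support.

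**Lemma 6** *Let $(Z_v)$ be a stationary process in $[-c_0,c_0]^{\mathcal K}$ whose mean $x$ satisfies (14). There is a stationary model (1) with $f_1=\dots=f_m=f^x$ such that, given $Z$, the $Y_v$ are independent with densities $h^{Z_v}$. For $v\ne\ell$,*
$$\mathbb C(Y_v,Y_\ell)=J^{-4}\Big(\int\Phi\Big)^2\sum_{k,k'}\mathbb C(Z_{v,k},Z_{\ell,k'}).\tag{17}$$
*The $Y_v$ are PPQD if all the covariances in (17) are nonnegative. They are associated if the $Z_{v,k}$ are nondecreasing functions of independent variables.*

**Proof of Lemma 6.** The survival function of $h^z$ is that of $h^0$ plus $U_z$. Since $\Phi\ge0$, the quantile function of $h^z$ is nondecreasing in $z$. Define $Y_v$ by evaluating the quantile function of $h^{Z_v}$ at an independent uniform variable. This gives the claim on association.

Conditioning on $Z$, we get
$$H_{v,\ell}(y,y')=\sum_{k,k'}\mathbb C(Z_{v,k},Z_{\ell,k'})\Phi_k(y)\Phi_{k'}(y').$$
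This gives the claim on PPQD and, after integration, (17).

Finally, $Y_v$ has density $g*f^x$. Draw $X_v$ from the conditional law of $X$ given $X+\epsilon=Y_v$, where $X\sim f^x$ and $\epsilon\sim g$ are independent. Put $\epsilon_v=Y_v-X_v$. □

We shall use that, for small $c$, the bound
$$\mathbb C(Y_v,Y_{v+u})\le c\,\eta\,e^{-u/n},\qquad u\ge1,\tag{18}$$
implies whichever of (S) and (P) is in force. Under (S), it also implies the bound $Bu^{\theta-1}$.

**Proof of Theorem 2.** Put $R=\mathcal R_{\rm A}(\widetilde f,\mathcal B)$.

*Step 1: $R\ge c\,r_n(s)$.* We use Assouad's lemma in the following form (Tsybakov 2009, Theorem 2.12). Suppose that laws are indexed by $\{-1,1\}^N$, that neighbouring laws have bounded Kullback divergence, and that the squared distance between two targets is at least $d$ times their Hamming distance. Then the maximal risk is at least $cNd$.

Let $\omega\in\{-1,1\}^{\mathcal K}$, $a\le c_0$ and $1\le L\le n$. Take independent variables $G_{u,k}\sim\mathcal N(\omega_kn^{-1/2},1)$ and put
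$$Z_{v,k}=a\,\operatorname{sign}\Big(\sum_{u=v}^{v+L-1}G_{u,k}\Big).$$
Then $\mathbb EZ_v=a'\omega$ with $a'\asymp a\sqrt{L/n}$. Provided that $a'J^{s+\delta}\le c_1$, Lemma 6 gives an associated model with
$$\mathbb C(Y_v,Y_{v+u})\le Ca^2J^{-3}\mathbf 1_{\{u<L\}}.$$
For each $k$, the sample involves fewer than $2n$ of the $G_{u,k}$. Changing one $\omega_k$ thus gives a Kullback divergence of at most $4$. With $c$ small, we choose:

- under (S), $J\asymp\eta^{-1/(2s+2\delta+3)}$, $L=n$ and $a=cJ^{-s-\delta}$;
- under (P) with $\gamma\le3$, $J\asymp n^{1/(2s+2\delta+3/\gamma)}$, $L\asymp J^{3/\gamma}$ and $a=c$.

In both cases the covariance condition holds, and $a'$ is a small multiple of $J^{-s-\delta}$. By (15), $R\ge cJ^{-2s}\asymp r_n(s)$.

For $\gamma>3$, take i.i.d. observations from $h^x$, with $x=c_1J^{-s-\delta}\omega$ and $J\asymp n^{1/(2s+2\delta+1)}$, as in Fan (1991). Neighbouring laws have divergence at most $CnJ^{-2s-2\delta-1}\le C$. Hence
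$$R\ge cn^{-2s/(2s+2\delta+1)}.\tag{19}$$

*Step 2: the choice of $\rho$.* Let $\rho_0$ be the maximal risk of $\widetilde f$ over the associated models of Section 2 with $f_1=\dots=f_m=f^0$. Put
$$\rho=\min(1,\max(\eta,\rho_0)).$$
This does not depend on $\mathcal B$. We have $R\ge\rho_0$, and Step 1 gives $R\ge c\eta$. Hence $R\ge c\rho$. If $\rho_0>1$ the theorem is trivial, so we assume that $\rho_0\le\rho$.

*Step 3: a rare imitation.* Let $x$ have $N$ coordinates equal to $a>0$ and the others zero, where $a$ gives equality in (14). Put
$$\Delta^2=c_2J^{2\delta-1}a^2N\asymp J^{-2s-1+2/p}N^{1-2/p},\qquad\tau=12\rho/\Delta^2.$$
We claim that, for a large constant $C_2$,
$$J^{2\delta+3}/N\ge C_2\,\rho/\eta\quad\Longrightarrow\quad R\ge c\Delta^2.\tag{20}$$
If $\tau>1/2$, this follows from $R\ge c\rho$.

Otherwise, let $(\omega_v)$ be the stationary Markov chain on $\{0,1\}$ that, at each step, is redrawn from the Bernoulli($\tau$) law with probability $1/n$ and is otherwise unchanged. Its probability of moving to $1$ increases with the current state. It is therefore a nondecreasing function of independent uniform variables.

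Apply Lemma 6 to
$$Z_v=\frac{\omega_v-\tau}{1-\tau}\,x,$$
which has mean zero. We obtain an associated model with target $f^0$. By (17),
$$\mathbb C(Y_v,Y_{v+u})\le C\tau a^2N^2J^{-4}e^{-u/n}\le C\rho NJ^{-2\delta-3}e^{-u/n},$$
so (18) holds.

The event $\{\omega_1=\dots=\omega_n=1\}$ has probability at least $\tau(1-1/n)^{n-1}\ge\tau/e$. Given this event, the sample is i.i.d. with density $h^x$. Under that law $\mathbb E\|\widetilde f-f^x\|^2\le R$, so (15) gives $\mathbb E\|\widetilde f-f^0\|^2\ge\Delta^2/2-R$. Consequently
$$\rho\ge\rho_0\ge\frac\tau e\Big(\frac{\Delta^2}2-R\Big).\tag{21}$$
Since $\tau\Delta^2=12\rho$, this forces $R\ge\Delta^2/4$ and proves (20).

Now apply (20) with the smallest permitted $J$, first for $N=1$ and then for $N=J/2$. We obtain
$$R\ge c(\eta/\rho)^{(2s+1-2/p)/(2\delta+3)}\quad\text{and}\quad R\ge c(\eta/\rho)^{s/(\delta+1)}.$$
Together with Steps 1 and 2, this gives $R\ge c\,\Pi_n(s,p,\rho)$. □

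**Proof of Corollaries 1 and 2.** Suppose that an estimator attains $r_n(\widetilde s)$ on a ball of smoothness $\widetilde s$. By Theorem 2, its $\rho$ is $O(r_n(\widetilde s))$. Its maximal risk on $B^s_{p,r}(M)$ is then at least $c(\eta/r_n(\widetilde s))^{\alpha(s,p)}$. Comparing powers of $n$ and letting $\widetilde s$ tend to $\bar s$, we see that adaptation requires
$$(\eta/r_n(\bar s))^{\alpha(s,p)}\le r_n(s),\tag{22}$$
even if logarithmic losses are allowed.

Conversely, under (22) apply Theorem 1 with $\rho=r_n(\bar s)$. A strict inequality absorbs the logarithm of a critical ball. Condition (22) is (6) under (S), and (7) under (P).

Let $\delta=0$. If $\gamma\ge3$, then
$$\frac{e(s)}{\alpha(s,p)}=\max\Big\{\frac2{2s+1},\ \frac{6s}{(2s+1)(2s+1-2/p)}\Big\}\le2,$$
because $2s+1-2/p\ge\max(1,2s)$. So (7) always holds. If $\gamma<3$, take $p=\infty$ and let $s\to0$ and $\bar s\to\infty$. The left-hand side of (7) tends to $1+2\gamma/3>\gamma$. □

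**Proof of Theorem 3.** *Part 1.* Keep all empirical coefficients at the levels with $t_j\le1$, and no others. By Lemma 2, the variance of this linear estimator is at most $C\rho$. Its squared bias is at most $C(\eta/\rho)^{2s/(2\delta+3)}$, and $2s/(2\delta+3)=\alpha(s,2)$.

For the lower bound, Steps 1 and 2 above apply with PPQD models in the definitions of $R$ and $\rho_0$. In Step 3, take $N=J/2$ and keep the definitions of $a,\Delta,\tau$. Let $(Z_v)$ be stationary and redrawn with probability $1/n$ at each step. Its marginal law is $0$ with probability $1-\tau$, and uniform on $\{-a,a\}^{\mathcal K}$ otherwise. Then
$$\mathbb C(Z_{v,k},Z_{v+u,k'})=\tau a^2(1-1/n)^u\,\mathbf 1_{\{k=k'\}}.$$
Lemma 6 gives a PPQD model with target $f^0$ and
$$\mathbb C(Y_v,Y_{v+u})\le C\rho J^{-2\delta-3}e^{-u/n}.\tag{23}$$
With probability at least $\tau/e$, the process is constant on $\{1,\dots,n\}$ and equal to some $x\in\{-a,a\}^{\mathcal K}$. So (21) holds again. By (23) we may now take $J^{2\delta+3}\asymp\rho/\eta$, which gives
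$$R\ge cJ^{-2s}\asymp(\eta/\rho)^{2s/(2\delta+3)}.$$

*Part 2.* Now $\delta$ is the degree of $Q$, and $h_{j,k}$ is supported in the support of $\psi_{j,k}$. After an integer translation of $\psi$, we can choose $\Phi\ge0$ with $\int\Phi\,\psi^{(\delta+1)}\ne0$.

Let $J=2^j$. Choose an arithmetic progression $\mathcal T\subset\mathcal K$ with $|\mathcal T|\asymp J$ such that, for distinct $k,k'\in\mathcal T$, the supports of $\psi_{j,k}$ and $\Phi_{k'}$ are disjoint. Let $x=a\mathbf 1_{\mathcal T}$ give equality in (14). For large $J$ the leading term of $Q$ dominates, and
$$\Delta^2:=\sum_{k\in\mathcal T}\Big(\int(f^x-f^0)\psi_{j,k}\Big)^2\asymp J^{2\delta}a^2\asymp J^{-2s}.$$
Put $\tau=12\rho/\Delta^2$, which we may again assume is at most $1/2$. Use an independent copy $(\omega_{v,k})_v$ of the chain of Step 3 for each $k\in\mathcal T$, and set $Z_{v,k}=x_k(\omega_{v,k}-\tau)/(1-\tau)$, with $Z_{v,k}=0$ for $k\notin\mathcal T$. The resulting model is associated and satisfies (23).

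Given $\omega_{1,k}=\dots=\omega_{n,k}=1$, the coefficient $\widehat\beta_{j,k}$ has the same law as for an i.i.d. sample from $h^x$. So does the corresponding coefficient of a term-by-term estimator. Apply the argument for (21) to each $k\in\mathcal T$ and sum, using Bessel's inequality on $[0,1]$. This gives (21), and we conclude as in Part 1. □

**Proof of Theorem 4.** By Jensen's inequality, averaging an estimator over the errors gives an estimator based on $X_1,\dots,X_n$ with no larger risk. The lower bounds with $\Pi^0_n$ therefore follow from the case $Q=1$. The bound (19) uses only i.i.d. samples and remains valid.

For the upper bounds, let $t_j$ and $V_j^0$ be computed with $\delta=0$, and put
$$V_j'=2^{j(2\delta+1)}(\log n)^2/n,\qquad\lambda_j=A\Big(\sqrt{V_j^0}+\sqrt{V_j'}\Big).$$
Write $\xi^I_j=\xi_j^{I,0}+\zeta_j^I$, where $\xi^{I,0}_j$ is the error in the direct problem based on the $X_v$, and
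$$\zeta^I_{j,k}=\frac1{|I|}\sum_{v\in I}a(v)\big(h_{j,k}(Y_v)-\psi_{j,k}(X_v)\big).$$
By Lemma 1, given the $X_v$, the vector $\zeta_j^I$ is a sum of independent centred vectors of norm at most $C2^{j(\delta+1/2)}/|I|$.

A sum of independent centred Hilbert space vectors with norms at most $c_v$ has norm greater than $x$ with probability at most $2\exp(-x^2/(2\sum c_v^2))$ (Pinelis 1994, Theorem 3.5). Hence
$$\mathbb E\|\zeta_j^I\|_2^2\le CV_j',\qquad\mathbb E\Big(\|\zeta_j^I\|_2-A\sqrt{V_j'}\Big)_+^2\le CV_j'n^{-cA^2}.$$
Active levels satisfy $2^{2j}\le C/\eta$. For large $A$, the sum of the last bound over the active levels and the blocks is at most $\eta\le\rho$.

Let $S_j^0=\min_I\sigma_{2t_j}(\xi^{I,0}_j)$. By (8),
$$(S_j-\lambda_j)_+\le\Big(S_j^0-A\sqrt{V_j^0}\Big)_++\max_I\Big(\|\zeta^I_j\|_2-A\sqrt{V_j'}\Big)_+.$$
Under association, Proposition 1 with $\delta=0$ controls the first term. We then apply Proposition 2 as in the proof of Theorem 1. The part $V_j'$ of the threshold adds $n^{-2s/(2s+2\delta+1)}$ times a power of $\log n$.

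Under PPQD and (S), replace $t_j$ by $\infty$ whenever $t_j\ge1/2$. The deleted levels contribute a squared bias of at most $C(\eta/\rho)^{2s/3}$. On the other levels nothing is trimmed, and $\sum_j\mathbb E(S^0_j)^2\le C\rho$ by Lemma 2. Proposition 2 again gives the result. □
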